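\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathrm G}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{How Far Must Agents See? The Coupling Gain of a Locally Designed Distributed Observer over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed observer of Huang, Jiang, Zhao, Cheng and Wu, agents pick their consensus weights locally, and the coupling gain prescribed for directed networks of at most $m$ agents is factorial in $m$. We ask how much gain is needed if each agent may inspect the network up to $r$ hops upstream before fixing constant weights in $[0,1]$. Suppose that the agents have a common spectral abscissa $a>0$ and that $1\le r\le m/640$. We prove that the optimal worst-case gain over strongly connected graphs is $a(1+\tilde\Theta(m/r^2))^m$, where $\tilde\Theta$ hides powers of $\ln m$ and the design may be randomized, with success probability at least $1/2$ on every graph. For $r=m^\alpha$ with $\alpha<1/2$, this is $a\,(m!)^{1-2\alpha+o(1)}$, and a deterministic design attains the same exponent. A subexponential gain requires $r/\sqrt m\to\infty$, and a deterministic design achieves one when $r/(\sqrt m\ln^{3/2}m)\to\infty$. The bounds carry over to the tracking lag of cooperative localization with unknown inputs.
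\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} observers allow every member of a multi-agent system (MAS) to reconstruct a state that none of them can measure alone. Over directed graphs, such observers have been built from decentralized control theory \cite{park,wang} and from spanning trees \cite{mitra}. These constructions rely on information that has crossed the whole network, so one agent joining or leaving may force distant agents to retune.

Huang \emph{et al.} \cite{huang} avoid this. Their agents use binary or degree-normalized consensus weights, together with a common coupling gain $\mu$ computed from the agent dynamics and an upper bound $m$ on the number of agents. For directed graphs, the prescribed gain has order $m\,(m+1)!$. At the other extreme, agents that know the whole graph can put their weights on shortest-path trees, and then a gain independent of $m$ suffices. This raises the question of how far the agents must see before the factorial disappears.

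The required gain is essentially a hitting time of a random walk, and the closest earlier work concerns local rules for such walks. On undirected graphs, knowledge of the neighbors' degrees already gives hitting times \cite{ikeda} and cover times \cite{david} of order $m^2$. On directed graphs, the stationary probabilities of the simple random walk can differ by a factor of order $(m-1)!$ \cite{aksoy}. Distributed weight balancing \cite{gharesifard} removes such imbalance, but its iterations are not confined to a neighborhood. We know of no earlier lower bound for all rules of a given radius on directed graphs, and of no earlier design that trades radius against gain.

This paper determines that trade-off. Let $a\Gamma(m,r)$ be the least gain for which some rule of radius $r$ stabilizes the observer, with probability at least $1/2$, on every strongly connected graph with at most $m$ agents. Here $a>0$ is the agents' common spectral abscissa, and the weights are constants in $[0,1]$. For large $m$ and $1\le r\le m/640$, we prove
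\begin{equation}\label{eq:law}
\Big(1+\frac{c\,m}{r^2\ln^3m}\Big)^{m}\le\Gamma(m,r)\le\Big(1+\frac{Km\ln^6m}{r^2}\Big)^{m}
\end{equation}
with absolute constants $c,K>0$. Our contributions are the following.
i) We prove the lower bound for all rules, including those that use labels, out-degrees and randomness. In particular, the gain remains $(m!)^{1-o(1)}$ for every radius $m^{o(1)}$.
ii) We attain the upper bound with a randomized rule, built on a graph decomposition that needs only one-way communication.
iii) We give deterministic rules that attain the optimal power of $m!$ for $r\le\sqrt m$ and a subexponential gain once $r/(\sqrt m\ln^{3/2}m)\to\infty$.
iv) We transfer the bounds to cooperative localization.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:up} gives the designs. Section~\ref{sec:loc} treats localization, Section~\ref{sec:num} evaluates two instances, and Section~\ref{sec:con} concludes.

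\section{Preliminaries and Problem Formulation}\label{sec:pre}
Throughout, $m$ exceeds an absolute constant. The symbols $c$ and $K$ denote positive absolute constants whose values may change.

\subsection{Graphs and Grounded Laplacians}
The agents form a set $\V\subseteq\{1,\dots,m\}$. We draw an arc $v\to u$ when $v$ \emph{listens to} $u\neq v$, so arcs point against the flow of information. The resulting graph $\G$ is always strongly connected, and $d(v,u)$ is the length of a shortest directed path from $v$ to $u$.

For each \emph{target} $j\in\V$, add a node $0$ and an arc $j\to0$, and give every arc a weight $w^{(j)}_{vu}\in[0,1]$. The grounded Laplacian $S^{(j)}$ is defined by
\[
(S^{(j)}x)_v=\sum_{u:\,v\to u}w^{(j)}_{vu}(x_v-x_u),\qquad x_0=0 .
\]
We drop the superscript when $j$ is fixed. Let $\lambda(S)$ be the smallest real part of an eigenvalue of $S$.

\begin{lemma}[M-matrices, {\cite[Ch.~6]{berman}}]\label{le:M}
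The matrix $S$ is nonsingular if and only if every agent has a path of positive weights to $0$; otherwise $\lambda(S)=0$. If $S$ is nonsingular, then so are its principal submatrices, $S^{-1}$ is entrywise nonnegative, and $1/\lambda(S)$ is the spectral radius of $S^{-1}$.
\end{lemma}

For nonsingular $S$, put $h=S^{-1}\mathbf 1$, $h_0=0$ and $H=\max_vh_v$. Then
\begin{equation}\label{eq:sandwich}
\max_v\,(S^{-1})_{vv}\le 1/\lambda(S)\le H\le m/\lambda(S).
\end{equation}
The first two inequalities hold for the spectral radius of any nonnegative matrix. For the third, $(S^{-1})_{vu}$ is the expected time spent at $u$ by the chain with jump rates $w$, started at $v$ and stopped at $0$. It is therefore at most $(S^{-1})_{uu}$.

\subsection{System Model}
Known inputs cancel from the estimation errors, so we omit them. Agent $j$ obeys $\dot x_j=\sum_lA_{jl}x_l$ and measures $y_j=\sum_lC_{jl}x_l$. As in \cite{huang}, each pair $(A_{jj},C_{jj})$ is observable, and a single ordering of the agents makes both $[A_{jl}]$ and $[C_{jl}]$ block triangular. In the observer of \cite{huang}, agent $v$ estimates $x_j$ by
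\begin{equation}\label{eq:obs}
\dot{\hat x}_j^{(v)}=\sum_lA_{jl}\hat x_l^{(v)}+\mu\sum_{u:\,v\to u}w^{(j)}_{vu}\big(\hat x_j^{(u)}-\hat x_j^{(v)}\big).
\end{equation}
The leader signal $\hat x_j^{(0)}=\bar x_j$ is generated by agent $j$ through
\[
\dot{\bar x}_j=(A_{jj}-F_jC_{jj})\bar x_j+F_jy_j+\sum_{l\ne j}(A_{jl}-F_jC_{jl})\hat x^{(j)}_l,
\]
where $A_{jj}-F_jC_{jj}$ is Hurwitz.

The proof of \cite[Thm.~1]{huang} shows that the error dynamics are block triangular, with diagonal blocks $A_{jj}-F_jC_{jj}$ and $I\otimes A_{jj}-\mu S^{(j)}\otimes I$. Suppose that every $A_{jj}$ has spectral abscissa $a>0$. Then the observer converges from all initial conditions if and only if
\begin{equation}\label{eq:gamma}
\mu>a\gamma,\qquad \gamma:=\max_{j\in\V}\,1/\lambda(S^{(j)}).
\end{equation}
If the abscissas lie in $[a_-,a_+]$ with $a_->0$, then $\mu>a_-\gamma$ is necessary and $\mu>a_+\gamma$ is sufficient. Let $e_j$ be the $j$th unit vector. Since $S\mathbf 1=w_{j0}e_j$, \eqref{eq:sandwich} gives $\gamma\ge1$.

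\subsection{Problem Formulation}
The \emph{record} of an agent consists of its label, the labels of the agents it listens to, its number of listeners, and its private random numbers. In a \emph{rule of radius $r$}, agent $v$ computes its weights $w^{(j)}_{vu}$ from $m$, $r$, $j$, its own label, and the records of the agents $y$ with $d(v,y)\le r$. This is everything that can reach $v$ in $r$ communication rounds. Message sizes and local computation are unrestricted. A rule is \emph{deterministic} if it ignores the random numbers. The three weight choices in \cite{huang} are deterministic rules of radius $1$.

Let $\Gamma(m,r)$ be the infimum of all $t$ such that some rule of radius $r$ has $\mathbb P(\gamma\le t)\ge1/2$ on every $\G$. Define $\Gamma_{\rm det}(m,r)\ge\Gamma(m,r)$ in the same way for deterministic rules. Our aim is to determine these two quantities.

\begin{remark}
The restriction $w\le1$ only says that $\mu$ bounds every link gain. Zero weights are a convenience: by continuity, the zeros in our designs can be replaced by small positive numbers, as \cite{huang} requires, with an arbitrarily small change in the bounds.
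\end{remark}

\section{A Lower Bound for Every Local Rule}\label{sec:low}
We build a long path on which agents cannot tell the next agent from several decoys. The decoys are reused periodically, so most agents can lie on the path.

Fix integers $b\ge2$ and $q,\sigma,n\ge1$. Put $R=q\sigma$, $N=n\sigma+R$ and $P=qb+\lfloor N/R\rfloor$, and assume $R\ge2$.
\begin{enumerate}
\item Start with the cycle
\[
s\to v_0\to\dots\to v_N\to j\to z_1\to\dots\to z_P\to s .
\]
The \emph{main agent} $v_t$ has \emph{phase} $t\bmod R$.
\item For $i=0,\dots,q-1$, let group $i$ consist of $b-1$ directed paths, each with $R$ new \emph{decoy agents}. The $t$th agent on such a path has phase $(i\sigma+t)\bmod R$. The last one listens only to $s$.
\item Every main agent and every non-last decoy agent of phase $i\sigma$ also listens to the first agents of all paths in group $i$.
\item At this point each main or decoy agent has at most $q(b-1)+\lfloor N/R\rfloor+1\le P$ listeners. Add arcs from $z_1,\dots,z_P$ until each has exactly $P$.
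\end{enumerate}
The graph is strongly connected. It has $N+3+P+q(b-1)R\le(1+1/R)n\sigma+4qbR$ agents.

\begin{proposition}\label{pr:hard}
Suppose that $R>r\ge1$ and
\begin{equation}\label{eq:size}
(1+1/R)\,n\sigma+4qbR\le m .
\end{equation}
For every rule of radius $r$ and every $\varepsilon\in(0,1)$, the graph has a labeling for which $\mathbb P\big(\gamma\ge(\varepsilon b)^n\big)\ge1-\varepsilon$. For a deterministic rule, it has a labeling for which $\gamma\ge b^n$.
\end{proposition}

\begin{proof}
Consider the target $j$. For $t<N$, let $\psi_t$ be the fraction of the total weight of $v_t$ that is placed on $v_t\to v_{t+1}$, with $\psi_t=0$ if the total is zero.

\underline{Step 1}: We show that $\gamma\ge\prod_{i=0}^{n-1}\psi_{i\sigma}^{-1}$. We may assume that $S$ is nonsingular. Let $x=S^{-1}e_s\ge0$ and $g_v=x_s-x_v$. Then $\sum_uw_{vu}(g_u-g_v)$ equals $1$ at $v=s$ and $0$ at all other agents. Decoys listen only to decoys and to $s$, and $g_s=0$. Their principal submatrix is nonsingular, so $g$ vanishes on them. The equation at $s$ gives $g_{v_0}\ge1$, and the equation at $v_t$ gives $g_{v_t}=\psi_tg_{v_{t+1}}$. Hence
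\[
(S^{-1})_{ss}=x_s\ge g_{v_N}\ge\prod_{t<N}\psi_t^{-1}.
\]
The claim follows from \eqref{eq:sandwich} and $\psi_t\le1$.

\underline{Step 2}: Label the agents by a uniformly random bijection onto a fixed set of labels, and attach the random numbers to the labels. We show that $\E\psi_{i\sigma}\le1/b$ for $i<n$.

Let $v=v_{i\sigma}$, and call group $i\bmod q$ the \emph{current} group. A walk of length $t\le R-1$ from $v$ ends at $v_{i\sigma+t}$ or at a non-last decoy of the same phase. So, within distance $R-1$ of $v$, only $v$ listens to first agents of the current group.

Choose a path of the current group. Let $\tau$ exchange its $t$th agent with $v_{i\sigma+t}$ for $t=1,\dots,R$, and fix all other agents. For every $y$ with $d(v,y)\le R-1$, the map $\tau$ carries the agents heard by $y$ onto those heard by $\tau(y)$:
\begin{itemize}
\item If $y=v$, two of these agents are exchanged and the rest are fixed.
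\item If $y$ is moved, then $y$ and $\tau(y)$ have the same phase. Each hears its successor on its own path, and otherwise they hear the same first agents of a non-current group.
\item Any other $y$ is a decoy on another path and hears only fixed agents.
\end{itemize}
All these agents have $P$ listeners. Composing the labeling with $\tau$ therefore leaves the information of $v$ unchanged, while it exchanges the labels of $v_{i\sigma+1}$ and the first agent of the chosen path. Thus the $b$ arcs leaving $v$ receive equal expected fractions.

\underline{Step 3}: Some labeling has $\E\sum_{i<n}\psi_{i\sigma}\le n/b$, where the expectation is now over the random numbers only. By Markov's inequality, the sum is at most $n/(\varepsilon b)$ with probability at least $1-\varepsilon$. For a deterministic rule it is at most $n/b$. The arithmetic--geometric mean (AM--GM) inequality and Step~1 finish the proof.
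\end{proof}

\begin{theorem}\label{th:low}
Let $1\le r\le m/640$. For every rule of radius $r$, each of the bounds
\begin{align}
\gamma&\ge\Big(\frac{c\,m}{(r+\ln m)^2\ln m}\Big)^m,\label{eq:low1}\\
\gamma&\ge\exp\big(c\min\{m,\,m^2/r^2\}\big)\label{eq:low2}
\end{align}
holds with probability at least $9/10$ on some strongly connected graph with at most $m$ agents.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:hard} with $\varepsilon=1/10$. For \eqref{eq:low1}, take $\sigma=1$, $q=R=r+\lceil\ln m\rceil$,
\[
b=\Big\lfloor\frac{m}{4R^2\ln m}\Big\rfloor,\qquad n=\Big\lfloor m-\frac{2m}{\ln m}\Big\rfloor .
\]
If $b<10$, then \eqref{eq:low1} follows from $\gamma\ge1$ for small $c$. Otherwise the two terms in \eqref{eq:size} are at most $m-m/\ln m$ and $m/\ln m$. Since $m-n\le3m/\ln m$ and $b\le m$, we obtain $(b/10)^n\ge(b/10)^me^{-3m}$.

For \eqref{eq:low2}, take $b=20$, $\sigma=\lceil640r^2/m\rceil\le r$, $q=\lfloor r/\sigma\rfloor+1\le2r/\sigma$ and $n=\lfloor m/(4\sigma)\rfloor$. Then $R>r$ and $4qbR\le320r^2/\sigma\le m/2$, so \eqref{eq:size} holds. We obtain $\gamma\ge2^n$ with $n\ge c\min\{m,m^2/r^2\}$.
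\end{proof}

\section{Fully Distributed Design}\label{sec:up}
Our designs group the agents into strongly connected blocks and give most blocks few ways out. Whenever several agents must make the same choice among finitely many objects, they take the lexicographically first one.

\subsection{Weights from a Block Partition}
Fix $j$, and partition $\V$ into \emph{blocks}. Suppose that each block carries a \emph{circulation} $f$: integers $f_{vu}\in[0,m^2]$ on its internal arcs, with equal incoming and outgoing sums at each agent, whose support strongly connects the block. Any strongly connected spanning subgraph of the block yields one, by adding the indicators of one simple cycle through each of its arcs.

An \emph{exit} of a block is an arc leaving it, possibly $j\to0$. Give the exits numbers $\pi_{vu}\ge0$ whose sum over each block is at most $1$, and set
\begin{equation}\label{eq:weights}
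w_{vu}=\begin{cases}f_{vu}/m^2&\text{inside a block},\\ \pi_{vu}/(2m^3)&\text{on an exit}.\end{cases}
\end{equation}
A \emph{route} from a block is a sequence of exits of distinct blocks that starts with an exit of that block and ends with $j\to0$, each exit entering the block that the next one leaves.

\begin{lemma}\label{le:block}
If every block has a route along which the product of the numbers $\pi$ is at least $1/Q$, then $1/\lambda(S)\le9m^4Q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:M}, $S$ is nonsingular. Put $g_v=H-h_v\ge0$, so that $g_0=H$. For $v$ in a block $\B$, the equation $Sh=\mathbf 1$ reads
\begin{equation}\label{eq:g}
\sum_{u\in\B}f_{vu}(g_u-g_v)+\frac1{2m}\sum_{u\notin\B}\pi_{vu}(g_u-g_v)=m^2 .
\end{equation}
Let $g^-$ and $g^+$ be the minimum and maximum of $g$ on $\B$. For consecutive values $\theta<\theta'$ of $g$ on $\B$, sum \eqref{eq:g} over $U=\{v\in\B:g_v\le\theta\}$. Since $f$ is balanced, its contribution is
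\[
\sum_{v\in U,\;u\in\B\setminus U}(f_{vu}g_u-f_{uv}g_v)\ge\theta'-\theta,
\]
because the flows into and out of $U$ are the same positive integer. The exits contribute at least $-g^+/(2m)$. Hence $\theta'-\theta\le m^3+g^+/(2m)$. Adding these gaps, and using $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$, gives
\[
g^+\le e^{|\B|/m}\big(g^-+m^3|\B|\big).
\]

Next sum \eqref{eq:g} over all of $\B$. The circulation cancels, leaving $\sum\pi_{vu}g_u\le g^++2m^3|\B|$, where the sum runs over the exits. Every exit $v\to u$ thus satisfies
\[
\pi_{vu}\,g_u\le e^{|\B|/m}\big(g^-+3m^3|\B|\big).
\]
Iterate this along the given route from a block with $g^-=0$. The block sizes add up to at most $m$, so $H=g_0\le3e\,m^4Q$. Now use \eqref{eq:sandwich}.
\end{proof}

\subsection{A Decomposition Using One-Way Communication}
We need a directed low-diameter decomposition in the sense of \cite{bnw,bfhl,li}. Those constructions grow balls in both directions, whereas our agents can only use centers that they hear. The version below combines geometric radii \cite{linialsaks}, random priorities \cite{ckr,li}, and a random-pivot halving argument of the kind used in \cite{fineman}.

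\begin{lemma}\label{le:ldd}
Let $\rho$ be an integer with $6\ln m\le\rho\le m$. There is a random set $X\subseteq\V$ such that:
\begin{enumerate}
\item[(1)] the records within distance $K\rho\ln m$ of $v$ determine whether $v\in X$;
\item[(2)] $d(v,u)\le3\rho$ whenever $v$ and $u$ lie in the same strongly connected component of $\G-X$;
\item[(3)] $\E|X|\le Km\ln^2m/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=3\ln m/\rho$. We perform $M=\lceil2\log_2m\rceil$ iterations. The \emph{active} agents are partitioned into clusters. Initially all agents are active and form one cluster. Distances are always measured in $\G$.

In each iteration, every agent $\ell$ draws independent exponential variables $\zeta_{\ell,t}$ for $t=0,\dots,\rho$. Their rates are $p(1-p)^t$ for $t<\rho$ and $(1-p)^\rho$ for $t=\rho$. Independently, it draws $t'_\ell$ uniformly from $\{\rho+1,\dots,2\rho\}$. Each active agent $v$ considers the pairs $(\ell,t)$ with $\ell$ in its cluster and $d(v,\ell)\le t$, and picks the one with the smallest $\zeta_{\ell,t}$. Then:
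\begin{itemize}
\item if $d(v,\ell)=t$ or $d(\ell,v)=t'_\ell$, it becomes inactive and joins $X$;
\item otherwise, if $d(\ell,v)<t'_\ell$, it \emph{retires}, becoming inactive without joining $X$;
\item otherwise it stays active.
\end{itemize}
Active agents that picked the same pair form a new cluster. Agents still active at the end join $X$.

Each iteration enlarges the radius of dependence by at most $3\rho$, which proves (1).

For (2), take a strongly connected component of $\G-X$ that lies in one cluster at the start of an iteration. Let $v\to u$ be one of its arcs. The pair picked by $u$ has $d(u,\ell)<t$, so it is also available to $v$. By strong connectivity, all members pick the same pair. The function $d(\ell,\cdot)$ increases by at most one along an arc and never equals $t'_\ell$ on the component. Hence the members either all retire or all stay in one cluster. They do not join $X$, so eventually they retire together, and then $d(v,u)\le d(v,\ell)+d(\ell,u)\le3\rho$.

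For (3), condition on the earlier iterations and let $v$ be active. Put $\omega(y)=(1-p)^{d(v,y)}$ if $y$ is in the cluster of $v$ and $d(v,y)\le\rho$, and put $\omega(y)=0$ otherwise. Let $Z=\sum_y\omega(y)\in[1,m]$. The available pairs with center $\ell$ have total rate $\omega(\ell)$, so $v$ picks the center $\ell$ with probability $\omega(\ell)/Z$. It joins $X$ in this iteration with probability at most
\[
p+m(1-p)^\rho+1/\rho\le2p .
\]

Write $y\prec\ell$ if $d(y,\ell)\le\rho<d(\ell,y)$. This relation is asymmetric, and every member $y$ of a new cluster with center $\ell$ satisfies $y\prec\ell$. Let $Z'$ be the next value of $Z$, with $Z'=0$ if $v$ becomes inactive. Then
\[
\E Z'\le\frac1Z\sum_{y\prec\ell}\omega(y)\omega(\ell)\le\frac Z2 .
\]
So $v$ is active at the end with probability at most $m2^{-M}\le1/m$. Therefore $\E|X|\le2pMm+1$.
\end{proof}

\subsection{Randomized Design}
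Each block $\B$ will now \emph{select} a set $\A(\B)$ of exits. The \emph{excess} of a route of selected exits is $\sum(|\A(\B)|-1)$, summed over the blocks that it leaves.

\begin{lemma}\label{le:select}
Let $1\le r\le m$. There is a random partition into strongly connected blocks, with selected exits for each target, such that every agent can compute its block, the internal arcs and the selected exits from the records within distance $r$. For every $\varepsilon\in[3/m,1)$, with probability at least $1-\varepsilon$, every block has, for every target, a selected route of excess at most
\[
\Delta=\frac{Km^2\ln^6m}{\varepsilon^2r^2}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\lfloor r/(K_0\ln m)\rfloor$ for a large absolute constant $K_0$. If $\rho<6\ln m$, use singleton blocks and select all arcs. The excess is then at most $m^2\le\Delta$. Assume from now on that $\rho\ge6\ln m$.

\underline{Step 1 (blocks)}: Take $X$ from Lemma~\ref{le:ldd}. As in \cite{ullman}, let $X'$ contain each agent independently with probability $3\ln m/\rho$. Call the members of $\Lambda=X\cup X'$ \emph{landmarks}, and put $k=|\Lambda|$. The blocks are the single landmarks and the strongly connected components of $\G-\Lambda$. We call the latter \emph{ordinary}. The arcs between ordinary blocks form no cycle of blocks.

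For $v\notin\Lambda$ and $\ell\in\Lambda$, let $\delta(v,\ell)\le\infty$ be the length of a shortest path from $v$ to $\ell$ that contains no other landmark. Each landmark independently draws $\rho_\ell$ uniformly from $\{\rho+1,\dots,2\rho\}$. Define $T(\{\ell\})=\{\ell\}$ for a landmark, and
\[
T(\B)=\{\ell\in\Lambda:\ \delta(v,\ell)\le\rho_\ell\text{ for some }v\in\B\}
\]
for an ordinary block. An exit that enters $\B'$ \emph{covers} the landmarks in $T(\B')$.

\underline{Step 2 (selection)}: The block of $j$ is called \emph{near} and selects only $j\to0$. Another block is near if it has a path of length at most $\rho$ to $j$ on which no agent after the first is a landmark. It selects only the first arc by which that path leaves it. This arc enters an ordinary near block, so the selected exits lead from every near block to $0$.

Any other ordinary block $\B$ selects an inclusion-minimal set of exits that covers $T(\B)$. Such a set exists, because a shortest path witnessing $\ell\in T(\B)$ leaves $\B$ through an exit that covers $\ell$. Any other landmark selects an inclusion-minimal set of exits that covers everything covered by its exits.

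By Lemma~\ref{le:ldd}(2), these choices involve only the records and landmark memberships within distance $10\rho$ of each member of the block. The total radius is thus at most $r$ if $K_0$ is large.

\underline{Step 3 (routes exist)}: Fix a shortest path for every ordered pair of agents. With probability at least $1-m^2\cdot m^{-3}$, every such path of length at least $\rho$ has a member of $X'$ among the $\rho$ agents after its start. Assume this event.

Let $v$ lie in a block $\B$ that is not near. The fixed path from $v$ to $j$ meets a landmark within $\rho$ steps after $v$: this follows from the event if $d(v,j)\ge\rho$, and from the definition of near otherwise. Let $\ell$ be the first such landmark. Some selected exit of $\B$ covers $\ell$. Keep following selected exits that cover $\ell$. Ordinary blocks cannot repeat, so we reach a near block or $\ell$. Since $d(\ell,j)<d(v,j)$, repeating the argument leads to $0$. Deleting loops gives a route.

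\underline{Step 4 (excess)}: Let $\beta$ be the number of pairs $(v,\ell)$ with $\delta(v,\ell)=\rho_\ell$. We claim that \emph{every} selected route has excess at most $3k^2+\beta$.

Near blocks contribute nothing and form a final segment of the route. The landmarks contribute at most $k^2$ in total. The remaining blocks form at most $k+1$ runs $\B_1,\dots,\B_n$ of consecutive ordinary blocks. By minimality, each selected exit of $\B_i$ covers a landmark of $T(\B_i)$ that no other selected exit covers. Hence $|\A(\B_n)|\le|T(\B_n)|$, and
\[
|\A(\B_i)|-1\le|T(\B_i)\setminus T(\B_{i+1})|\qquad(i<n).
\]
By telescoping, the run contributes at most
\[
|T(\B_1)|+\sum_{i<n}|T(\B_{i+1})\setminus T(\B_i)| .
\]

Let $\ell\in T(\B_{i+1})\setminus T(\B_i)$. Follow the exit from $\B_i$, and continue inside $\B_{i+1}$ to an agent with $\delta(\cdot,\ell)\le\rho_\ell$. This function starts above $\rho_\ell$ and decreases by at most one per arc. It therefore equals $\rho_\ell$ at some agent of $\B_{i+1}$. The blocks of a route are distinct, so the sums over $i<n$ add up to at most $\beta$ over all runs. The excess is thus at most $k^2+k(k+1)+\beta$, which proves the claim.

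Finally, $\E k\le\bar k:=Km\ln^2m/\rho$ and $\E\beta\le m\bar k/\rho\le\bar k^2$. By Markov's inequality, the bounds $k\le3\bar k/\varepsilon$ and $\beta\le3\bar k^2/\varepsilon$ and the event of Step~3 hold together with probability at least $1-\varepsilon$. None of them depends on $j$. They bound the excess by $30\bar k^2/\varepsilon^2\le\Delta$.
\end{proof}

\begin{theorem}\label{th:rand}
For $1\le r\le m$ there is a rule of radius $r$ such that, on every strongly connected graph with at most $m$ agents and for every $\varepsilon\in[3/m,1)$,
\[
\gamma\le\Big(1+\frac{Km\ln^6m}{\varepsilon^2r^2}\Big)^m
\]
with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{le:select} and \eqref{eq:weights}, with $\pi=1/|\A(\B)|$ on the selected exits of $\B$ and $\pi=0$ on its other exits. A route leaves at most $m$ blocks. If its excess is at most $\Delta$, AM--GM gives $\prod|\A(\B)|\le(1+\Delta/m)^m$. Lemma~\ref{le:block} yields $\gamma\le9m^4(1+\Delta/m)^m$. Since $\Delta\ge\ln^6m$, this is at most $(1+2\Delta/m)^m$ for large $m$.
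\end{proof}

\subsection{Deterministic Designs}
For small radii, the agents can average over their random numbers.

\begin{theorem}\label{th:det1}
For $1\le r\le m$,
\[
\Gamma_{\rm det}(m,r)\le\big(12+Km\ln^6m/r^2\big)^m .
\]
\end{theorem}

\begin{proof}
Fix $j$ and apply Lemma~\ref{le:select} with $\varepsilon=1/4$. In each block, \emph{keep} the selected exits and the arcs of a spanning in-tree and a spanning out-tree with a common root. Let $\kappa_v$ be the number of kept arcs leaving $v$. Put $\xi_{vu}=1/\kappa_v$ on kept arcs and $\xi_{vu}=0$ elsewhere. The weights $w_{vu}=\E\xi_{vu}$ define a deterministic rule of radius $r$, and $\sum_uw_{vu}\le1$.

With probability at least $3/4$, every agent has a simple path of kept arcs to $0$ along which $\sum\kappa_v\le2m+\Delta$, and hence $\prod\kappa_v\le(3+\Delta/m)^m$. In particular, $S$ is nonsingular.

Put $g_v=1+H-h_v\ge1$. The equation $\sum_uw_{vu}(g_u-g_v)=1$ gives $\sum_uw_{vu}g_u/g_v\le2$. By Markov's inequality,
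\[
\sum_{v,u}\xi_{vu}\,g_u/g_v\le4m
\]
with probability at least $1/2$. Fix an outcome in both events, and take the path from an agent with $g_v=1$. If it has $n\le m$ arcs, AM--GM gives
\[
\frac{1+H}{\prod\kappa_v}=\prod\frac{\xi_{vu}\,g_u}{g_v}\le\Big(\frac{4m}n\Big)^n\le4^m,
\]
with the products taken along the path. Thus $H\le(12+4\Delta/m)^m$.
\end{proof}

This bound is never subexponential, so larger radii call for a different rule.

\begin{theorem}\label{th:det2}
For $\sqrt m\le r\le m$,
\[
\ln\Gamma_{\rm det}(m,r)\le Km\,(m/r^2)^{1/3}\ln m .
\]
\end{theorem}

\begin{proof}
Put $R=\lfloor r/3\rfloor$ and $\chi=(R^2/m)^{1/3}$. If $\chi<2$, Theorem~\ref{th:det1} suffices. Otherwise put $\rho=\lceil R/\chi^2\rceil$. Since $R/\chi^2\ge1$, we have $\rho\le2R/\chi^2\le R/2$.

\underline{Step 1 (the rule)}: An arc is \emph{short} if it lies on a cycle of length at most $R$. The blocks are the strongly connected components of the graph of short arcs. The circulation is the sum of one shortest cycle through each short arc. A block is \emph{small} if it has at most $R$ agents.

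Distances from a set are minima over its members. The \emph{level} of a block is $L(\B)=d(\B,j)$, and node $0$ has level $-1$. Every block has a \emph{descending} exit, meaning one that leads to a lower level. For an agent or a set $U$, define
\[
\Phi(U)=\sum_{y\in\V}\max\{R-d(U,y),\,0\}\in[0,mR].
\]
A small block of level at most $R$ takes the first arc of a shortest path from the block to $0$ as its \emph{default} exit. Any other small block $\B$ takes as its default an exit whose head $u$ satisfies
\begin{equation}\label{eq:default}
\Phi(u)>\Phi(\B)+m-\rho R/2 .
\end{equation}
If there is no such exit, the block is \emph{undecided}. Blocks that are not small have no default.

Use \eqref{eq:weights} with $\pi=1-1/m$ on default exits and $\pi=m^{-3}$ on all other exits. From the records within distance $3R$, an agent can find the circulation on its own arcs, decide which of them are short, and, if its block is small, list the block and find the default. In a block that is not small, it may be unable to tell whether a non-short arc is an exit. It therefore gives \emph{every} non-short arc the weight $m^{-3}/(2m^3)$. Lemma~\ref{le:block} still applies. Indeed, any such internal arcs can be included in the second sum of \eqref{eq:g}, and the proof uses only that $g\ge0$ and that the numbers $\pi$ of a block add up to at most $1$.

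\underline{Step 2 (two estimates)}: Let $u$ be the head of an exit from $\B$ into $\B'$. Since $d(\B,y)\le1+d(u,y)$, each term of $\Phi(u)$ exceeds the corresponding term of $\Phi(\B)$ by at most $1$.

First, a default exit raises the level by less than $\rho$. This is clear if $L(\B)\le R$. Otherwise, suppose that $d(u,j)\ge L(\B)+\rho$, and let $y_0,y_1,\dots$ be a shortest path from $\B$ to $j$. Then $d(\B,y_t)=t$ and $d(u,y_t)\ge t+\rho$. The terms with $0\le t\le R-\rho$ each drop by at least $\rho$, which contradicts \eqref{eq:default}.

Second, $\Phi(\B')\le\Phi(u)+m(|\B'|-1)$. Hence $\Phi(\B')\le\Phi(\B)+m|\B'|$, and the right side can be reduced by $\rho R/2$ if $\B$ is undecided. Summing along any route shows that it contains at most
\[
2(m^2+mR)/(\rho R)\le4m/\chi
\]
undecided blocks.

\underline{Step 3 (a route)}: The \emph{mass} of a set of levels is the number of agents in blocks at those levels. Starting from any block, we build a route in stages and stop on reaching $0$. Let a stage start at level $l$.

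If the levels in $(l-\rho,l]$ have mass above $\rho\chi$, follow descending exits until the level is at most $l-\rho$. This takes at most $\rho$ exits.

Otherwise, let $l'\ge-1$ be the smallest integer for which $(l',l]$ has mass at most $R$. While the level exceeds $l'$, follow the default if there is one and the level is at most $l-\rho$; in all other cases follow a descending exit. The level never exceeds $l$, and the blocks in $(l',l]$ are small. No block repeats, because a repetition would put an exit on a cycle with at most $R$ agents and make it short. Once the level is at most $l'$, take one more descending exit. Apart from exits of undecided blocks, this stage uses at most $\rho\chi+1$ non-default exits. Unless it is the last stage, it leaves behind the levels $[l',l]$, which have mass above $R$.

Each stage stays below all blocks left in earlier stages, so the result is a route. There are at most $m/(\rho\chi)$ stages of the first kind and at most $2m/R$ of the second. The number of non-default exits is therefore at most
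\[
\frac m\chi+\frac{2m}R\cdot2\rho\chi+\frac{4m}\chi\le\frac{13m}\chi .
\]
Lemma~\ref{le:block} with $Q=4m^{39m/\chi}$ completes the proof.
\end{proof}

\subsection{The Radius--Gain Law}
\begin{corollary}\label{co:law}
The bounds \eqref{eq:law} hold for $1\le r\le m/640$. Moreover, as $m\to\infty$ with $1\le r\le m$:
\begin{enumerate}
\item[(1)] If $r=m^{\alpha+o(1)}$ with $0\le\alpha<1/2$, then both $\Gamma$ and $\Gamma_{\rm det}$ equal $(m!)^{1-2\alpha+o(1)}$.
\item[(2)] If $r=m^{\alpha+o(1)}$ with $1/2\le\alpha<1$, then $\ln\Gamma=m^{2-2\alpha+o(1)}$.
\item[(3)] $\Gamma=e^{o(m)}$ requires $r/\sqrt m\to\infty$, and $r/(\sqrt m\ln^{3/2}m)\to\infty$ implies $\Gamma_{\rm det}=e^{o(m)}$.
\item[(4)] $\Gamma=m^{O(1)}$ requires $r=\Omega(m/\sqrt{\ln m})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:law} is Theorem~\ref{th:rand} with $\varepsilon=1/2$. For the lower bound, let $t=m/(r^2\ln^3m)$, and let $c\le1$ be the constant of Theorem~\ref{th:low}. If $t\ge8/c$, then \eqref{eq:low1} gives $\Gamma^{1/m}\ge ct/4\ge1+ct/8$. Otherwise \eqref{eq:low2} gives $\Gamma^{1/m}\ge e^{c\min\{1,t\}}\ge1+c^2t/8$. Statements (1)--(4) follow by taking logarithms in \eqref{eq:law}, \eqref{eq:low2} and Theorem~\ref{th:det1}, and from Theorem~\ref{th:det2}.
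\end{proof}

\section{Application to Cooperative Localization}\label{sec:loc}
For the single-integrator localization algorithm of \cite{huang}, $A_{jl}=0$. Every $\mu>0$ is then stabilizing as long as $\gamma<\infty$, but the size of $\gamma$ reappears in the accuracy.

Suppose that each agent $j$ moves with a constant velocity $\vartheta_j$ known only to itself. As in \cite{huang}, it adds $\vartheta_j$ to the dynamics of its own estimates of $x_j$, while the other agents run \eqref{eq:obs}. Assume that $\bar x_j-x_j\to0$, as happens when agent $j$ uses only a measurement of its own position.

\begin{corollary}\label{co:lag}
Under these assumptions, if $\gamma<\infty$ and $w^{(j)}_{j0}=1$ for all $j$, then $\hat x^{(v)}_j-x_j\to-D_{vj}\vartheta_j$. The lags $D_{vj}\ge0$ satisfy
\[
\gamma-1\le\mu\max_{v,j}D_{vj}\le m\gamma .
\]
\end{corollary}

\begin{proof}
In each coordinate, the vector $\eta$ of errors in estimating $x_j$ obeys
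\[
\dot\eta=-\mu S\eta-(\mathbf 1-e_j)\vartheta_j+\mu w_{j0}e_j(\bar x_j-x_j).
\]
Thus $\mu D_{vj}=(S^{-1}(\mathbf 1-e_j))_v=h_v-1$, and \eqref{eq:sandwich} applies.
\end{proof}

Raising $w_{j0}$ to $1$ preserves the radius of a rule and can only decrease the entries of $S^{-1}$, so that assumption costs nothing. The optimal worst-case lag at radius $r$ therefore lies between $(\Gamma-1)/\mu$ and $m\Gamma/\mu$, even when every agent measures its own position exactly.

\section{Numerical Examples}\label{sec:num}
Proposition~\ref{pr:hard} has explicit constants, so it can be evaluated without simulation.

For $m=100$ and $r=1$, the values $(b,q,\sigma,n)=(2,2,1,45)$ satisfy \eqref{eq:size}. Every deterministic rule of radius $1$, including the three in \cite{huang}, thus needs $\mu>2^{45}a>3\times10^{13}a$ on some network of at most $100$ agents.

For $m=10^4$ and $r=10$, the values $(6,11,1,6500)$ show that every deterministic rule needs $\mu>10^{5000}a$ on some network. In both cases, unit weights on shortest-path trees would give $\gamma=1$.

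\section{Conclusions}\label{sec:con}
For the observer \eqref{eq:obs} with constant weights in $[0,1]$, an essentially factorial worst-case gain cannot be avoided at any radius $m^{o(1)}$. The optimal gain follows \eqref{eq:law} and becomes subexponential near $\sqrt m$ hops, for randomized and deterministic rules alike.

Two gaps remain. The powers of $\ln m$ in \eqref{eq:law} do not match. Also, for $r=m^\alpha$ with $1/2<\alpha<1$, we have only placed $\ln\Gamma_{\rm det}$ between $m^{2-2\alpha-o(1)}$ and $m^{(4-2\alpha)/3+o(1)}$. Our lower bounds do not apply to observers that keep adapting their gains or that carry additional states.

\end{document}
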